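\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\tilde O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Robust Linear Regression without the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression in $\R^d$ when an adversary replaces an $\eta$ fraction of the $n$ samples. The covariates are only assumed to be L4--L2 hypercontractive, and their second moment matrix is unknown, with condition number $\kappa$. The noise has variance at most $\sigma^2$. Cherapanamjeri et al.\ gave a fast estimator for this problem which requires $\eta\lesssim\kappa^{-2}$ and has error $O(\sigma\kappa\sqrt\eta)$. Later fast estimators also lose powers of $\kappa$ in both places. We obtain the optimal prediction error $O(\sigma\sqrt\eta)$, for every $\kappa$:
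\begin{enumerate}
\item from $\tO(d/\eta)$ samples in time $\tO(nd)$, when $\eta\lesssim d^{-1/2}$, and
\item from polynomially many samples in polynomial time, when $\eta\lesssim d^{-1/4-\gamma}$ for any fixed $\gamma>0$.
\end{enumerate}
The condition number enters only through logarithmic factors in the running time. Neither result assumes that the moments have sum-of-squares certificates. Both rest on robust preconditioners which bound the outliers in every direction by testing an explicit list of directions built from the data.
\end{abstract}

\section{Introduction}

The predictions of ordinary least squares do not change when the covariates are expressed in another basis. Its accuracy is therefore unaffected by badly scaled or strongly correlated features. The fast estimators that tolerate adversarial outliers lack this property. They look for outliers in Euclidean geometry, where an adversary can hide them along a direction in which the clean covariates barely vary.

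We study how far this loss can be avoided. The clean samples follow $Y=\ip{X}{w^*}+\epsilon$, where $X$ is L4--L2 hypercontractive, $\Sigma=\E XX^\top$ is unknown and has condition number at most $\kappa$, and $\epsilon$ is independent noise of variance at most $\sigma^2$. An adversary then replaces an $\eta$ fraction of them. The main theorem of Cherapanamjeri, Aras, Tripuraneni, Jordan, Flammarion and Bartlett \cite{CAT} for this model assumes $\|\Sigma\|=1$ and $\eta\lesssim\kappa^{-2}$. It gives Euclidean error $O(\sigma\kappa\sqrt\eta)$ from $\tO(d/\eta)$ samples in time $\tO(\kappa nd/\eta^6)$. Their lower bound is $\Omega(\sigma\sqrt{\kappa\eta})$.

We match this lower bound, with no relation between $\eta$ and $\kappa$, in two regimes:
\begin{enumerate}
\item \textbf{Nearly linear time:} $\eta\lesssim d^{-1/2}$, with the sample size of \cite{CAT}.
\item \textbf{Polynomial time:} $\eta\lesssim d^{-1/4-\gamma}$, with $O(d^{9/4}+d/\eta)$ samples.
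\end{enumerate}
In both we prove the stronger bound $\|\Sigma^{1/2}(\hat w-w^*)\|=O(\sigma\sqrt\eta)$. Once $\kappa\gtrsim d^{1/4}$, the first regime contains every corruption level allowed in \cite{CAT}. Table~\ref{tab} gives a comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
& Largest $\eta$ & Samples & Time & Prediction error\\
\midrule
\cite{CAT} & $\kappa^{-2}$ & $d/\eta$ & $\kappa nd/\eta^6$ & $\sigma\kappa\sqrt\eta$\\
\cite{JLST} & $\kappa^{-2}$ & $d/\eta$ & $\sqrt\kappa\,nd$ & $\sigma\kappa\sqrt\eta$\\
\cite{JLST}$^\dagger$ & $\kappa^{-1}$ & $d^2/\eta^3+d/\eta^4$ & $\sqrt\kappa\,nd/\eta$ & $\sigma\sqrt{\kappa\eta}$\\
\cite{ABCS}$^\dagger$, Gaussian $X$ & $\kappa^{-1}$ & $d/\eta^4$ & $\sqrt\kappa\,nd/\eta$ & $\sigma\sqrt{\kappa\eta}$\\
Theorem~\ref{thm:fast} & $d^{-1/2}$ & $d/\eta$ & $nd$ & $\sigma\sqrt\eta$\\
Theorem~\ref{thm:poly} & $d^{-1/4-\gamma}$ & $d^{9/4}+d/\eta$ & $n^{O(1/\gamma)}$ & $\sigma\sqrt\eta$\\
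\bottomrule
\end{tabular}
\caption{Constants are omitted throughout, and logarithms are omitted from samples and time. Rows marked $\dagger$ also need a fourth moment of the noise.}
\label{tab}
\end{table}

Our range of $\eta$ shrinks with the dimension, and we claim no improvement outside it. At the sample size $\tO(d/\eta)$ some such restriction appears necessary. Adil et al.\ \cite{ABCS} give low-degree evidence that efficient algorithms need $\tilde\Omega(\eta^2d^2)$ samples when $\kappa\ge\sqrt d$ and $\eta\gg d^{-1/2}$, even for Gaussian covariates. This suggests that the first regime cannot extend past about $d^{-1/3}$. We do not close the gap between $d^{-1/2}$ and $d^{-1/3}$.

The main task is to compute a matrix within a constant factor of $\Sigma$. We start from an upper bound $H\succeq\Sigma$ and improve it repeatedly. After whitening by $H$ and discarding long vectors, all points have norm $O(\sqrt d)$. To make progress, we must reweight them so that the second moment of the outliers is at most a \emph{small} constant in every direction. The norm bound alone gives $O(\eta d)$. The usual spectral filter gives a large constant, since it does not know how much of the variance in a direction is due to clean points.

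Our fast procedure uses the fact that a small set with a large second moment must have unusually large inner products among its own points. We therefore filter the second moment matrices reweighted by $|\ip{z_i}{\cdot}|$, where $z_i$ is a data point. Truncating these weights lets us work with $\tO(d^{5/4})$ points and $\tO(d^{3/4})$ random choices of $z_i$. The inner products above the truncation level are found by a sketch and filtered separately. Rectangular matrix multiplication then runs all the tests in time $\tO(d^{5/2})$, which is nearly linear in the input size.

To pass $d^{-1/2}$ we test more directions. They are obtained by contracting a chain of copies of the fourth moment tensor against data points. We show that if all of these directions pass, then the fourth moment is $\tO(d^{1/4+\gamma})$ in every direction.

\subsection{Related work}

Robust gradient methods \cite{PSBR,Sever} were made fast and sample efficient in \cite{CAT}. Jambulapati, Li, Schramm and Tian \cite{JLST} accelerated them, and also reduced the dependence on $\kappa$ at the cost of quadratically many samples. Pensia, Jog and Loh \cite{PJL} treat well-conditioned designs by filtering the covariates and then running Huber regression. Our last stage follows their plan, with a scalar correction for uncentered covariates and asymmetric noise.

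Sum-of-squares estimators \cite{KKM,BP} do not depend on $\kappa$, but they assume certifiable moment bounds. Such certificates exist for sub-Gaussian distributions \cite{DHPTa}. For Gaussian data, \cite{DHPTb} estimates the covariance from $\tO(\eta^2d^{2+2\gamma}+d^{1+\gamma})$ samples by sum-of-squares methods. These results do not cover general hypercontractive distributions and do not run in nearly linear time.

Several of our tools are borrowed. Repeatedly improving an upper bound on the covariance is the scheme of \cite{CDGW}. Our filter is a version of those in \cite{DHL,JLT,DKPP}. The sketch is CountSketch \cite{CCF}, applied to a matrix product as in \cite{Pagh}. Our tail bound is a margin bound, proved by sample compression \cite{LW} with the perceptron. Chains with enumerated leaves resemble the caterpillars used for densest subgraph in \cite{BCCFV}.

\paragraph{Recent Work:} Adil, B{\l}asiok, Chen and Sridharan \cite{ABCS} reduce the sample size of \cite{JLST} for Gaussian covariates, still assuming $\eta\kappa\lesssim1$. The work closest to ours is that of Hopkins and Tiegel \cite{HT}. They approximate and certify the $2\to4$ norm within a factor $d^{1/8}$ in polynomial time, with applications that include robust regression. This is a factor $\sqrt d$ in the fourth moment, which corresponds to $\eta\lesssim d^{-1/2}$. The case $s=0$ of Lemma~\ref{lem:chain} gives the same factor, and we regard that case, and the use of data points as test directions, as theirs. Empirical fourth moments are bounded only when $n\gtrsim d^2$. What is new in Theorem~\ref{thm:fast} is that this range of $\eta$ is reached with near-optimal sample size in nearly linear time. Theorem~\ref{thm:poly} enlarges the range polynomially. Earlier, Barak, Kelner and Steurer \cite{BKS} obtained a factor $d^{1/3}$ in the fourth moment for subspaces that nearly contain a sparse Boolean vector. This is the exponent of our case $s=1$, which was suggested by their argument.

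\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A=(v^\top Av)^{1/2}$. The clipping function is $\psi_\ell(t)=\max(-\ell,\min(t,\ell))$. Constants, including those in $O(\cdot)$, depend only on the hypercontractivity constant $\tau$. Unnumbered constants may change from line to line. The notation $\tO$ hides polylogarithmic factors in $n$, $d$, $\kappa$ and $2+R/\sigma$, where $R$ bounds $\|w^*\|$. Running times count operations on real numbers.

\section{Main Results}

\begin{definition}
A sample $\{(X_i,Y_i)\}_{i=1}^n$ is \emph{$\eta$-corrupted} from a distribution $\mathcal D$ if it is produced by an adversary who sees i.i.d.\ draws $\{(X_i',Y_i')\}_{i=1}^n$ from $\mathcal D$ and replaces at most $\eta n$ of them.
\end{definition}

\begin{assumption}\label{as:model}
Under $\mathcal D$ we have $Y=\ip X{w^*}+\epsilon$, where:
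\begin{enumerate}
\item $\E\ip Xv^4\le\tau(\E\ip Xv^2)^2$ for all $v$, with $\tau$ a constant.
\item $\Sigma=\E XX^\top$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$.
\item $\epsilon$ is independent of $X$, with mean zero and variance at most $\sigma^2$, where $\sigma>0$.
\end{enumerate}
\end{assumption}

This is the heavy-tailed model of \cite{CAT}, without the bound on $\|X\|$ and without the condition $\eta\lesssim\kappa^{-2}$. The algorithms are given $\tau,\eta,\kappa,\sigma$ and a bound $R\ge\|w^*\|$.

\begin{theorem}\label{thm:fast}
There are constants $c,C>0$ and an algorithm with the following property. Let $\mathcal D$ satisfy Assumption~\ref{as:model}, let $\eta\le c/\sqrt d$, and let $n\ge Cd^{3/2}\log^2(2d)$. Given $n$ $\eta$-corrupted samples, the algorithm runs in time $\tO(nd)$ and, with probability at least $0.9$, returns $\hat w$ with
\begin{equation}\label{eq:rate}
\|\hat w-w^*\|_\Sigma\le C\sigma\left(\sqrt\eta+\sqrt{d/n}\right).
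\end{equation}
In particular, $O(d\log^2(2d)/\eta)$ samples give $\|\hat w-w^*\|_\Sigma=O(\sigma\sqrt\eta)$ and $\|\hat w-w^*\|=O(\sigma\sqrt{\kappa\eta})$.
\end{theorem}

The bound \eqref{eq:rate} is optimal up to the constant. The term $\sigma\sqrt{d/n}$ is the minimax rate for clean Gaussian data. For the other term, let $X$ consist of $d-1$ independent signs followed by the constant $\kappa^{-1/2}$. Moving the last coordinate of $w^*$ by $t$ shifts $Y$ by $t/\sqrt\kappa$. The two-point argument of \cite{CAT} shows that a shift of order $\sigma\sqrt\eta$ cannot be detected. This gives $\Omega(\sigma\sqrt\eta)$ in the $\Sigma$-norm and $\Omega(\sigma\sqrt{\kappa\eta})$ in the Euclidean norm.

With more samples and time, we can tolerate a polynomially larger fraction of outliers.

\begin{theorem}\label{thm:poly}
There are constants $c,C>0$ such that the following holds for every integer $s\ge1$. Let $\mathcal D$ satisfy Assumption~\ref{as:model}, and let
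\[
\eta\le\frac{c}{d^{\frac14+\frac1{8s+4}}\log(2d)},\qquad n\ge Cd^{9/4}.
\]
There is an algorithm which, given $n$ $\eta$-corrupted samples, runs in time $\tO(n^{O(s)})$ and returns $\hat w$ satisfying \eqref{eq:rate} with probability at least $0.9$.
\end{theorem}

\paragraph{Remark:} The running time in Theorem~\ref{thm:fast} relies on fast matrix multiplication. In both theorems it is enough to know an interval containing $\sigma$; see Appendix~\ref{app:main}.

\section{Algorithm}

Both estimators compute a preconditioner and then run a robust gradient method. They use the following primitive, which is proved in Appendix~\ref{app:fast}.

\begin{lemma}[Filter]\label{lem:filter}
Let $A_1,\dots,A_m$ be positive semidefinite $q\times q$ matrices of trace at most $B$, where $B\ge2$. Suppose that $\frac1m\sum_{j\in\cG}A_j\preceq I$ for an unknown set $\cG\subseteq[m]$. There is an algorithm \textsc{Filter} which, with probability at least $1-\delta$, returns $a\in[0,1]^m$ with
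\[
\frac1m\sum_{j=1}^ma_jA_j\preceq64I,\qquad\sum_{j\in\cG}(1-a_j)\le m-|\cG|.
\]
It takes time $(m+q+T)\operatorname{polylog}(mqB/\delta)$, where $T$ bounds the cost of the maps $(a,v)\mapsto\sum_ja_jA_jv$ and $v\mapsto(v^\top A_jv)_{j\le m}$.
\end{lemma}

Let $C_0\ge1$ and $p\in(0,1)$ be the constants of Lemma~\ref{lem:det}, and set
\[
D=16C_0d/p,\qquad\zeta=p/64,\qquad C_1=1+16C_0/p.
\]
The parameter $\alpha$ below bounds the fraction of points that the analysis treats as outliers. The remaining constants are fixed in Section~\ref{sec:analysis}.

\subsection{Algorithm for Preconditioning}

Algorithm~\ref{alg:pre} maintains $H\succeq\Sigma$. Each round estimates the second moment in the coordinates given by $H$, up to a constant factor and a small additive error.

\begin{algorithm}[H]
\caption{Preconditioning}\label{alg:pre}
\begin{algorithmic}[1]
\State $H\gets I$, $J\gets\lceil\log_2(2\kappa)\rceil$, $\delta\gets1/(1000J)$
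\For{$J$ rounds}
\State Factor $H=LL^\top$, and estimate every $\|L^{-1}X_i\|^2$ within a factor $2$
\State Define $Z_i=L^{-1}X_i$ if the estimate is at most $D/2$, and $Z_i=0$ otherwise
\State Obtain $\hat S$ from $Z_1,\dots,Z_n$ by Algorithm~\ref{alg:fast} or Algorithm~\ref{alg:poly}
\State $H\gets(8/p)\,L(\hat S+\zeta I)L^\top$
\EndFor
\State \textbf{Return:} $H$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for Second Moments in Nearly Linear Time}

In Algorithm~\ref{alg:fast} the whitened vectors are never formed explicitly. We write $h_{ij}=|\ip{z_i}{z_j}|/\sqrt D$. The probes form a multiset, and sums over them count multiplicity.

\begin{algorithm}[H]
\caption{Second Moment Estimation by Random Probes}\label{alg:fast}
\begin{algorithmic}[1]
\State $\theta\gets\alpha^{-1/2}$, $m\gets\lceil C'D\theta\log^2(2d/\delta)\rceil$, $k\gets\lceil8\theta^3\log(m/\delta)\rceil$
\State Draw $z_1,\dots,z_m$ from $Z_1,\dots,Z_n$, uniformly with replacement
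\State Draw a multiset $P$ of $k$ probes from $[m]$, uniformly with replacement
\State Compute $\hat h_{ij}$ with $|\hat h_{ij}-h_{ij}|\le\theta/4$ for all $i,j\in[m]$ \Comment{Lemma~\ref{lem:sketch}}
\State $g_{ij}\gets2\hat h_{ij}\mathbf 1\{\hat h_{ij}>3\theta/4\}$
\State Let $A_j$ be block diagonal, with a block $\min(h_{ij},\theta)z_jz_j^\top$ for each $i\in P$ and a $1\times1$ block $\theta^2g_{ij}$ for each $i\in[m]$
\State $a\gets\textsc{Filter}\big(\{A_j/(12C_2)\}_{j\le m}\big)$
\State \textbf{Return:} the average $\hat S$ of $a_jz_jz_j^\top$ over $\lceil C'D\log(2d/\delta)\rceil$ independent uniform $j\in[m]$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for Second Moments in Polynomial Time}

For weights $a\in[0,1]^n$, write $\E_af(Z)=\frac1n\sum_ia_if(Z_i)$ and
\[
M(x,y)=\E_a\big[\ip Zx\ip Zy\,ZZ^\top\big].
\]
The \emph{chain of length $s$} is the multilinear form in $2s+2$ vectors
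\[
F(x_0,x_1,y_1,\dots,x_s,y_s,y_0)=x_0^\top M(x_1,y_1)\cdots M(x_s,y_s)\,y_0.
\]
Fix all of its arguments but one, each to a point $Z_i$ or a standard basis vector. What remains is a linear form $\ip u\cdot$. The \emph{candidates} are all vectors $u$ obtained in this way, together with $Z_1,\dots,Z_n$. They depend on the current weights, and there are at most $n+(2s+2)(n+d)^{2s+1}$ of them.

\begin{algorithm}[H]
\caption{Second Moment Estimation by Chains}\label{alg:poly}
\begin{algorithmic}[1]
\State $a\gets(1,\dots,1)$, $K\gets C_3\log(2d)$
\While{$\E_af(Z)>K$ for some $f(z)=\ip zv^2$ or $f(z)=\ip zu^2\ip zv^2/\|u\|^2$, with $\|v\|=1$ and $u$ a nonzero candidate}
\State $a_i\gets a_i\big(1-f(Z_i)/\max_{j:a_j>0}f(Z_j)\big)$ for all $i$
\EndWhile
\State \textbf{Return:} $\hat S=\E_aZZ^\top$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for Preconditioned Regression}

Algorithm~\ref{alg:reg} filters the covariates once and then takes preconditioned gradient steps with clipped residuals. Clipping biases the gradient when the noise is asymmetric and $\E X\ne0$. The scalar $\hat b$ removes this bias.

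\begin{algorithm}[H]
\caption{Preconditioned Regression}\label{alg:reg}
\begin{algorithmic}[1]
\State Factor $H=LL^\top$, and replace by $0$ every $X_i$ with $\|X_i\|^2>C_0dn$
\State $a\gets\textsc{Filter}\big(\{L^{-1}X_iX_i^\top L^{-\top}/C_0\}_{i\le n}\big)$, with failure probability $0.01$
\State $w\gets0$, $r\gets\sqrt{C_1}R$, $\mu\gets p/(2C_0C_1)$
\While{$r\ge C_4\sigma\sqrt\alpha$}
\State $\ell\gets\Gamma r+\Gamma^2\sigma$, and $e_i\gets Y_i-\ip{X_i}w$ for all $i$
\State $\hat b\gets\frac1n\sum_i\big(\psi_{\ell/\sqrt\alpha}(e_i)-\psi_\ell(e_i)\big)$
\State $g\gets\frac1n\sum_ia_i\big(\psi_\ell(e_i)+\hat b\big)X_i$
\State $w\gets w+H^{-1}g/C_0$, $r\gets(1-\mu/2)r$
\EndWhile
\State \textbf{Return:} $w$
\end{algorithmic}
\end{algorithm}

\section{Analysis under Deterministic Assumptions}\label{sec:analysis}

In this section the data are fixed, and probabilities refer to the coins of the algorithms. We use the following condition, which is established in Section~\ref{sec:conc}.

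\begin{assumption}[at level $\alpha$]\label{as:det}
Let $\beta=d\log n/(n\sqrt\alpha)$. There is a set $G$ of at least $(1-\alpha)n$ uncorrupted indices such that:
\begin{enumerate}
\item[(a)] $\frac1n\#\{i\in G:|\ip{X_i}v|>t\}\le C_0(t^{-4}+\beta t^{-2})$ for all $\|v\|_\Sigma\le1$ and $t>0$.
\item[(b)] $\frac1n\sum_{i\in G}X_iX_i^\top\preceq C_0\Sigma$.
\item[(c)] $\frac1n\#\{i\in G:\ip{X_i}v^2\ge\|v\|_\Sigma^2/2\}\ge p$ for all $v\ne0$.
\item[(d)] $\frac1n\sum_{i\in G}\epsilon_i^2\le C_0\sigma^2$ and $|\frac1n\sum_{i\in G}\epsilon_i|\le C_0\sigma\sqrt\alpha$.
\item[(e)] With $\tilde U_i=(\Sigma^{-1/2}X_i,1)\in\R^{d+1}$, for all $\ell\ge\sigma$,
\[
\Big\|\frac1n\sum_{i\in G}\big(\psi_\ell(\epsilon_i)-\E\psi_\ell(\epsilon)\big)\tilde U_i\Big\|\le C_0\ell\sqrt\alpha.
\]
\end{enumerate}
\end{assumption}

Taking a trace in (b) gives
\begin{equation}\label{eq:trace}
\frac1n\sum_{i\in G}\|X_i\|_{\Sigma^{-1}}^2\le C_0d.
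\end{equation}

\subsection{Analysis for Preconditioning}

Consider a round of Algorithm~\ref{alg:pre} in which $H\succeq\Sigma$ and the norm estimates are correct. We call such a round \emph{valid}. Put $\Sigma'=L^{-1}\Sigma L^{-\top}\preceq I$. A point is set to zero only if $\|L^{-1}X_i\|^2>D/4$. By \eqref{eq:trace}, this happens to at most $pn/4$ points of $G$. Hence:
\begin{enumerate}
\item[(Z1)] $\|Z_i\|^2\le D$ for all $i$, and $\frac1n\#\{i\in G:|\ip{Z_i}v|>t\}\le C_0(t^{-4}+\beta t^{-2})$ for all $\|v\|\le1$, $t>0$.
\item[(Z2)] $\frac1n\sum_{i\in G}Z_iZ_i^\top\preceq C_0\Sigma'$.
\item[(Z3)] $\frac1n\#\{i\in G:\ip{Z_i}v^2\ge\|v\|_{\Sigma'}^2/2\}\ge3p/4$ for all $v\ne0$.
\end{enumerate}
The goal of the round is to produce $\hat S$ with
\begin{equation}\label{eq:round}
\frac p8\Sigma'-\zeta I\preceq\hat S\preceq C_0\Sigma'+3\zeta I.
\end{equation}

\begin{lemma}\label{lem:pre}
Suppose that all norm estimates are correct and that every valid round achieves \eqref{eq:round}. Then Algorithm~\ref{alg:pre} returns $H$ with $\Sigma\preceq H\preceq C_1\Sigma$.
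\end{lemma}

\begin{proof}
The first round is valid. Since $\zeta=p/64$, \eqref{eq:round} shows that the updated matrix $H^+$ satisfies
\[
\Sigma\preceq H^+\preceq(8C_0/p)\Sigma+H/2.
\]
So every round is valid. The final matrix is at most $(16C_0/p)\Sigma+2^{-J}I\preceq C_1\Sigma$.
\end{proof}

\subsection{Analysis for Second Moments in Nearly Linear Time}

\begin{lemma}\label{lem:fast}
There are constants $c_1,C_2,C'$ such that the following holds. Suppose Assumption~\ref{as:det} holds at level $\alpha=c_1/\sqrt d$, and $\beta\alpha^{-1/2}\log(2D)\le1/2$. Then, in a valid round, Algorithm~\ref{alg:fast} achieves \eqref{eq:round} with probability at least $1-9\delta$.
\end{lemma}

\begin{proof}
We choose $C_2$ first, then $c_1\le p/8$ small, and then $C'$ large. Let $\cG\subseteq[m]$ index the draws that came from $G$, and let $\cB=[m]\setminus\cG$.

\emph{Step 1: the subsample.} Each of the following holds with probability at least $1-\delta$:
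\begin{gather}
|\cB|\le2\alpha m,\label{eq:s1}\\
\frac1m\sum_{j\in\cG}z_jz_j^\top\preceq C_0\Sigma'+\zeta I,\label{eq:s2}\\
\frac1m\#\{j\in\cG:\ip{z_j}v^2\ge\|v\|_{\Sigma'}^2/2\}\ge p/2\quad\text{for all }v\ne0,\label{eq:s3}\\
\frac1m\#\{j\in\cG:|\ip{z_j}v|>t\}\le C(t^{-4}+\beta't^{-2})\quad\text{for all }\|v\|\le1,\ t>0.\label{eq:s4}
\end{gather}
Here $\beta'=\beta+D\log(m/\delta)/m$, and $C$ depends only on $C_0$. The first is a Chernoff bound. For the others, apply the matrix Bernstein inequality, the VC inequality (both recalled in Appendix~\ref{app:facts}) and Lemma~\ref{lem:tail} to the i.i.d.\ vectors $z_j\mathbf 1\{j\in\cG\}$, using (Z2), (Z3) and (Z1) respectively. For large $C'$ we have $\beta'\theta\log(2D)\le1$.

Let $\varphi(t)=t^2\min(t,\theta)$, so that $\varphi'(t)\le3t\min(t,\theta)$. Integrating \eqref{eq:s4} gives, for all $\|v\|\le1$,
\begin{equation}\label{eq:third}
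\frac1m\sum_{j\in\cG}\varphi(|\ip{z_j}v|)\le1+3C\int_1^{\sqrt D}\Big(\frac1{t^2}+\frac{\beta'\theta}t\Big)dt\le1+6C=:C_2.
\end{equation}
In particular, this holds for $v=z_i/\sqrt D$, even when $z_i$ is an outlier.

\emph{Step 2: the filter applies.} By Lemma~\ref{lem:sketch}, the estimates $\hat h_{ij}$ are accurate with probability at least $1-\delta$. In that case
\begin{equation}\label{eq:g}
h_{ij}\mathbf 1\{h_{ij}>\theta\}\le g_{ij}\le3h_{ij}\mathbf 1\{h_{ij}>\theta/2\},
\end{equation}
and so $\theta^2g_{ij}\le12\varphi(h_{ij})$. Also $\min(h,\theta)t^2\le\varphi(h)+\varphi(t)$ for all $h,t\ge0$. By \eqref{eq:third}, $\frac1m\sum_{j\in\cG}A_j\preceq12C_2I$. Put $\bar C=768C_2$. With probability at least $1-\delta$, Lemma~\ref{lem:filter} gives $\sum_{j\in\cG}(1-a_j)\le2\alpha m$ and
\begin{align}
\frac1m\sum_{j=1}^ma_j\min(h_{ij},\theta)z_jz_j^\top&\preceq\bar CI&&(i\in P),\label{eq:t1}\\
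\frac1m\sum_{j=1}^ma_jg_{ij}&\le\bar C\alpha&&(i\in[m]).\label{eq:t2}
\end{align}

\emph{Step 3: the probes.} For $j\in[m]$ define
\[
\deg_j=\frac1m\sum_{i\in\cB}\min(h_{ij},\theta),\qquad\widehat\deg_j=\frac1k\sum_{i\in P,\ i\in\cB}\min(h_{ij},\theta).
\]
Neither quantity involves the weights $a$. Given the subsample, $\widehat\deg_j$ is an average of $k$ i.i.d.\ variables in $[0,\theta]$ with mean $\deg_j$. If $\deg_j\ge\alpha$, then $\widehat\deg_j<\deg_j/2$ has probability at most $e^{-k\alpha/(8\theta)}\le\delta/m$. By a union bound and one more Chernoff bound, with probability at least $1-2\delta$,
\begin{equation}\label{eq:deg}
\deg_j\le2\widehat\deg_j+\alpha\ \text{ for all }j,\qquad\text{and at most $4\alpha k$ probes lie in }\cB.
\end{equation}

\emph{Step 4: the outliers have small second moment.} Let $N=\frac1m\sum_{j\in\cB}a_jz_jz_j^\top$. Let $\lambda$ be its largest eigenvalue, $v$ a corresponding unit eigenvector, and $t_j=\ip{z_j}v$. Using $|t_it_j|\le(t_i^2+t_j^2)/2$ and the symmetry of $h$,
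\begin{equation}\label{eq:schur}
\lambda^2=\|Nv\|^2=\frac1{m^2}\sum_{i,j\in\cB}a_ia_jt_it_j\ip{z_i}{z_j}
\le\frac{\sqrt D}m\sum_{j\in\cB}a_jt_j^2\Big(\frac1m\sum_{i\in\cB}a_ih_{ij}\Big).
\end{equation}
By \eqref{eq:g}, $h_{ij}\le\min(h_{ij},\theta)+g_{ji}$. So \eqref{eq:t2} and \eqref{eq:deg} bound the parenthesis by $2\widehat\deg_j+(\bar C+1)\alpha$. Summing \eqref{eq:t1} over the probes in $\cB$ gives
\[
\frac1m\sum_{j\in\cB}a_jt_j^2\,\widehat\deg_j\le4\bar C\alpha.
\]
Since $\frac1m\sum_{j\in\cB}a_jt_j^2=\lambda$, inequality \eqref{eq:schur} becomes
\[
\lambda^2\le\alpha\sqrt D\,\big(8\bar C+(\bar C+1)\lambda\big).
\]
Now $\alpha\sqrt D=4c_1\sqrt{C_0/p}$, and $\bar C$ does not depend on $c_1$. Hence $\lambda\le\zeta$ when $c_1$ is small enough.

\emph{Step 5: conclusion.} Let $S=\frac1m\sum_ja_jz_jz_j^\top$. By \eqref{eq:s2} and Step 4, $S\preceq C_0\Sigma'+2\zeta I$. The filter removes weight at most $2\alpha m\le pm/4$ from $\cG$, so \eqref{eq:s3} gives $S\succeq(p/8)\Sigma'$. Finally, $\|\hat S-S\|\le\zeta$ with probability at least $1-\delta$, by the matrix Bernstein inequality. This proves \eqref{eq:round}, and the failure probabilities sum to $9\delta$.
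\end{proof}

\subsection{Analysis for Second Moments in Polynomial Time}

The next lemma holds for any points and weights.

\begin{lemma}\label{lem:chain}
Let $s\ge0$, and let $\|Z_i\|^2\le D$ for all $i$, where $D\ge d$. Suppose that $\E_aZZ^\top\preceq KI$ and that $M(u,u)\preceq K\|u\|^2I$ for every candidate $u$. Then
\[
\Lambda:=\max_{\|v\|=1}\E_a\ip Zv^4\le K\,D^{\frac14+\frac1{8s+4}}.
\]
\end{lemma}

\begin{proof}
Let $v$ be a maximizer and let $Q=M(v,v)$. The first-order condition on the sphere says that $Qv=\Lambda v$. As $Q\succeq0$, it follows that $Q\succeq\Lambda vv^\top$. Regard $F$ as a tensor of order $r=2s+2$, and define
\[
B_j=\big\langle F,(Q^{\otimes j}\otimes I^{\otimes(r-j)})F\big\rangle,\qquad0\le j\le r.
\]

\emph{The last term is large.} We have $Q^{\otimes r}\succeq\Lambda^r(vv^\top)^{\otimes r}$ and $F(v,\dots,v)=v^\top Q^sv=\Lambda^s$. Therefore
\[
B_r\ge\Lambda^{r+2s}=\Lambda^{4s+2}.
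\]

\emph{Consecutive terms grow by at most $K$.} The matrix $Q$ is a nonnegative combination of the matrices $Z_iZ_i^\top$, and $I=\sum_b\mathbf e_b\mathbf e_b^\top$ for the standard basis $(\mathbf e_b)$. Expand every tensor factor except the $(j+1)$st in this way. This gives candidates $u$ and coefficients $c_u\ge0$ such that
\[
B_j=\sum_uc_u\|u\|^2,\qquad B_{j+1}=\sum_uc_u\,u^\top Qu.
\]
Now $u^\top Qu=v^\top M(u,u)v\le K\|u\|^2$. Hence $B_{j+1}\le KB_j$, and $B_r\le K^{2s+2}B_0$.

\emph{The first term is small.} Define a linear map on $d\times d$ matrices by
\[
\Psi(A)=\sum_{b,b'}M(\mathbf e_b,\mathbf e_{b'})\,A\,M(\mathbf e_b,\mathbf e_{b'})
=\frac1{n^2}\sum_{i,j}a_ia_j\ip{Z_i}{Z_j}^2(Z_i^\top AZ_j)\,Z_iZ_j^\top.
\]
The first expression shows that $B_0=\|F\|_F^2=\tr\Psi^s(I)$. The second shows that $\Psi$ is self-adjoint and positive semidefinite for the Frobenius inner product. Since every $Z_i$ is a candidate,
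\[
\ip A{\Psi(A)}=\E_a\big[(A^\top Z)^\top M(Z,Z)(A^\top Z)\big]\le KD\,\E_a\|A^\top Z\|^2\le K^2D\|A\|_F^2.
\]
So $\Psi$ has operator norm at most $K^2D$, and $B_0=\ip I{\Psi^s(I)}\le d(K^2D)^s$.

Together the three bounds give $\Lambda^{4s+2}\le K^{4s+2}D^{s+1}$. It remains to note that $\frac{s+1}{4s+2}=\frac14+\frac1{8s+4}$.
\end{proof}

\begin{lemma}\label{lem:poly}
There are constants $c_2,C_3$, independent of $s$, such that the following holds. Suppose Assumption~\ref{as:det} holds at level $\alpha=c_2d^{-\frac14-\frac1{8s+4}}/\log(2d)$, and $\beta D\le1$. Then, in a valid round, Algorithm~\ref{alg:poly} achieves \eqref{eq:round}. For $s\ge1$ it runs in time $(n+d)^{O(s)}$.
\end{lemma}

\begin{proof}
By (Z1), for every unit vector $v$,
\[
\frac1n\sum_{i\in G}\ip{Z_i}v^4\le1+4C_0\int_1^{\sqrt D}(t^{-1}+\beta t)\,dt=O(\log(2d)).
\]
Choose $C_3$ so that $K/2$ exceeds both this bound and $C_0$. By (Z2) and Cauchy--Schwarz, every score $f$ that the algorithm can use has $\frac1n\sum_{i\in G}f(Z_i)\le K/2$. An update is made only when $\E_af(Z)>K$. It therefore removes less weight from $G$ than from its complement. So $\sum_{i\in G}(1-a_i)\le\alpha n$ throughout.

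Each update sets a positive weight to zero, so there are at most $n$ updates. For each candidate, the loop condition asks whether a symmetric matrix is positive semidefinite. Gaussian elimination decides this and provides $v$ when it is not. This gives the running time.

At termination Lemma~\ref{lem:chain} applies. For every unit $v$, Cauchy--Schwarz gives
\[
\frac1n\sum_{i\notin G}a_i\ip{Z_i}v^2\le\sqrt{\alpha\Lambda}=O(\sqrt{c_2})\le\zeta
\]
when $c_2$ is small. With (Z2), this yields $\hat S\preceq C_0\Sigma'+\zeta I$. For small $c_2$ we also have $\alpha\le p/2$, so (Z3) yields $\hat S\succeq(p/8)\Sigma'$.
\end{proof}

\paragraph{Remark:} Lemma~\ref{lem:chain} also approximates the $2\to4$ norm of any matrix with $d$ columns within $d^{1/16+\gamma}$, in polynomial time for fixed $\gamma>0$. Rescale the nonzero rows to length $\sqrt d$, and give them probabilities proportional to the fourth powers of their original lengths. The proof applies unchanged to these weights. Compute the least $K$ that satisfies the hypotheses. Then $K\le\Lambda$, by Cauchy--Schwarz and because $1\le\|\E ZZ^\top\|\le\sqrt\Lambda$. The lemma gives $\Lambda\le Kd^{1/4+1/(8s+4)}$, and we take fourth roots.

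\subsection{Analysis for Preconditioned Regression}

\begin{lemma}\label{lem:reg}
There are constants $c_3,\Gamma,C_4$ such that the following holds. Suppose $n\ge2d$, Assumption~\ref{as:det} holds at a level $\alpha\in[d/n,c_3]$, and $\beta\log n\le c_3$. Let $H$ be any matrix with $\Sigma\preceq H\preceq C_1\Sigma$. Then Algorithm~\ref{alg:reg} runs in time $\tO(nd+d^{5/2})$ and, with probability at least $0.99$, returns $w$ with $\|w-w^*\|_H\le C_4\sigma\sqrt\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:trace} and $\Sigma\preceq I$, the first line changes no point of $G$. The matrices passed to \textsc{Filter} have trace at most $\kappa dn$, and by (b) they satisfy its hypothesis. We condition on its success. Factoring $H$ and inverting $L$ take time $O(d^{5/2})$. After that, each matrix-vector product and each pass of the loop takes time $O(nd)$. The running time follows.

Assumption~\ref{as:det} is unaffected by a linear change of coordinates, so in the rest of the proof we take $H=I$. Implicit constants below do not depend on $\Gamma\ge1$. Put $S_G=\frac1n\sum_{i\in G}X_iX_i^\top$. By (b) and (c), $\|I-S_G/C_0\|\le1-\mu$. For any numbers $\phi_i$, Cauchy--Schwarz applied to the complement of $G$ and to the weight removed from $G$ gives
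\begin{equation}\label{eq:transfer}
\Big\|\frac1n\sum_{i=1}^na_i\phi_iX_i-\frac1n\sum_{i\in G}\phi_iX_i\Big\|\le9\sqrt{C_0\alpha}\,\max_i|\phi_i|.
\end{equation}

Let $\Delta=w^*-w$. We show by induction that $\|\Delta\|\le r$, which holds initially. For $i\in G$ we have $e_i=\epsilon_i+\ip{X_i}\Delta$. Define
\[
\rho_i=(|\ip{X_i}\Delta|-\Gamma r)_++\Gamma r\,\mathbf 1\{|\epsilon_i|>\Gamma^2\sigma\}.
\]
If $f$ is $1$-Lipschitz and vanishes on $[-\ell,\ell]$, then
\begin{equation}\label{eq:lip}
|f(e_i)-f(\epsilon_i)|\le\rho_i.
\end{equation}
Indeed, if $|\epsilon_i|>\Gamma^2\sigma$, then $\rho_i\ge|\ip{X_i}\Delta|$. Otherwise $f(\epsilon_i)=0$ and $|f(e_i)|\le(|e_i|-\ell)_+\le\rho_i$.

Set $\nu=(\Gamma^{-2}+\beta\log n)^{1/2}$. Integrate (a) with $v=\Delta/r$ over $t\ge\Gamma$; by \eqref{eq:trace} the integral stops at $\sqrt{C_0dn}$. Bound the indicator term by (d) and Markov's inequality. This gives
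\begin{equation}\label{eq:rho}
\frac1n\sum_{i\in G}\rho_i^2=O(\nu^2r^2).
\end{equation}

\emph{Bias estimation.} Let $b=-\E\psi_\ell(\epsilon)$ and $\ell'=\ell/\sqrt\alpha$. Indices outside $G$ contribute at most $\alpha\ell'=\ell\sqrt\alpha$ to $\hat b$ in absolute value. By \eqref{eq:lip} and \eqref{eq:rho}, replacing $e_i$ by $\epsilon_i$ on $G$ changes $\hat b$ by $O(\nu r)$. Since $|t-\psi_{\ell'}(t)|\le t^2/\ell'$, condition (d) gives $|\frac1n\sum_{i\in G}\psi_{\ell'}(\epsilon_i)|=O(\ell\sqrt\alpha)$. The last coordinate of (e) gives $|\frac1n\sum_{i\in G}\psi_\ell(\epsilon_i)+b|=O(\ell\sqrt\alpha)$. Therefore
\begin{equation}\label{eq:bias}
|\hat b-b|=O(\nu r+\ell\sqrt\alpha),\qquad|\hat b|=O(\ell).
\end{equation}

\emph{Gradient estimation.} Let $\chi(t)=t-\psi_\ell(t)$. For $i\in G$,
\[
\psi_\ell(e_i)+\hat b=\ip{X_i}\Delta+\big(\psi_\ell(\epsilon_i)+b\big)+(\hat b-b)-\big(\chi(e_i)-\chi(\epsilon_i)\big).
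\]
Multiply by $X_i/n$ and sum over $G$. The first term gives $S_G\Delta$, and the second is bounded by (e). The last two are bounded by Cauchy--Schwarz, using (b) and \eqref{eq:lip}--\eqref{eq:bias}. With \eqref{eq:transfer}, we obtain $\|g-S_G\Delta\|=O(\nu r+\ell\sqrt\alpha)$.

\emph{Gradient descent.} The new error is therefore
\[
\|\Delta-g/C_0\|\le(1-\mu)r+O\big(\nu r+\Gamma r\sqrt\alpha+\Gamma^2\sigma\sqrt\alpha\big).
\]
Choose $\Gamma$ large, then $c_3$ small and $C_4$ large. Since $r\ge C_4\sigma\sqrt\alpha$ inside the loop, the right side is at most $(1-\mu/2)r$. This completes the induction, and the stopping rule gives the claim.
\end{proof}

\section{Concentration}\label{sec:conc}

The adversary chooses the directions that we test, so we need tail bounds that hold in all directions at once. In the next lemma the additive term decays like $t^{-2}$. This decay is what allows a subsample of size $\tO(d^{5/4})$ in \eqref{eq:third}.

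\begin{lemma}\label{lem:tail}
Let $m\ge2$ and $\delta\le1/2$. Let $W_1,\dots,W_m$ be i.i.d.\ vectors with $\|W_i\|^2\le D_*$, and put $q(t)=\sup_{\|v\|\le1}\mathbb P(|\ip{W_1}v|>t)$. With probability at least $1-\delta$, for all $\|v\|\le1$ and $t>0$,
\[
\frac1m\#\{i:|\ip{W_i}v|>t\}\le2q(t/5)+\frac{CD_*\log(m/\delta)}{mt^2},
\]
where $C$ is a universal constant.
\end{lemma}

\begin{proof}
For an integer $k\ge1$ let $\gamma_k=\sqrt{D_*/k}$. Given $v$, start from $u=0$. While some $i$ has $|\ip{W_i}{v-u}|>\gamma_k$, add $\pm\gamma_kW_i/D_*$ to $u$, with the sign of that inner product. Each step lowers $\|v-u\|^2$ by more than $1/k$. So the process stops within $k$ steps, at a vector $u$ with $\|u\|\le2$ and $|\ip{W_i}{v-u}|\le\gamma_k$ for all $i$.

The vector $u$ is described by a list of at most $k$ signed indices, and there are at most $(2m+1)^k$ lists. Fix a list and condition on the points that it names. Suppose its vector $u$ has $\|u\|\le2$. The number of other indices with $|\ip{W_i}u|>\gamma_k$ is then binomial, with mean at most $mq(\gamma_k/2)$. A binomial variable $\xi$ has $\E e^\xi\le e^{2\E\xi}$. So this number exceeds $2mq(\gamma_k/2)+x$ with probability at most $e^{-x}$.

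Take $x=k\log((4m+2)/\delta)$. A union bound over all $k$ and all lists has total failure probability at most $\sum_{k\ge1}(\delta/2)^k\le\delta$. Outside this event, for all $v$ and $k$,
\[
\#\{i:|\ip{W_i}v|>2\gamma_k\}\le2mq(\gamma_k/2)+k+k\log\frac{4m+2}\delta.
\]
For $t\le\sqrt{D_*}$ take $k=\lceil4D_*/t^2\rceil\le5D_*/t^2$. Then $2\gamma_k\le t$ and $\gamma_k/2\ge t/5$, which proves the bound. For larger $t$ the count is zero.
\end{proof}

\begin{lemma}\label{lem:det}
Let $p=1/(16\tau)$. There are constants $C_0,C$ such that the following holds. Suppose $\mathcal D$ satisfies Assumption~\ref{as:model}, $n\ge Cd^{3/2}$, and $\max(2\eta,d/n)\le\alpha\le p$. Then an $\eta$-corrupted sample satisfies Assumption~\ref{as:det} at level $\alpha$ with probability at least $0.99$. Moreover, $\beta\log n\le n^{-1/6}\log^2n$.
\end{lemma}

\begin{proof}
The last claim follows from $\alpha\ge d/n$ and $d\le n^{2/3}$. In particular $\beta\log n\le1$ when $C$ is large. We use fewer than ten events below, and choose constants so that each fails with probability at most $10^{-3}$.

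Let $U_i=\Sigma^{-1/2}X_i'$ be the whitened clean covariates. By hypercontractivity and Cauchy--Schwarz, $\E\|U_i\|^4\le\tau d^2$. Set $D_*=d\sqrt{2000\tau/\alpha}$ and $G_0=\{i:\|U_i\|^2\le D_*\}$. By Markov's inequality, $|G_0|\ge(1-\alpha/2)n$. Let $G$ consist of the uncorrupted indices of $G_0$, so that $|G|\ge(1-\alpha)n$.

Apply Lemma~\ref{lem:tail} to $U_i\mathbf 1\{i\in G_0\}$, for which $q(t)\le\tau t^{-4}$. This gives (a) for the clean points of $G_0$, and hence for $G$. Integrating the tail up to $\sqrt{D_*}=O(\sqrt n)$ gives
\begin{equation}\label{eq:G0}
\Big\|\frac1n\sum_{i\in G_0}U_iU_i^\top\Big\|=O(1+\beta\log n)=O(1),
\end{equation}
which implies (b).

For unit $v$, the Paley--Zygmund inequality gives $\mathbb P(\ip{U_i}v^2\ge1/2)\ge1/(4\tau)=4p$. By the VC inequality, the empirical frequency is at least $2p$ for all unit $v$. Removing $\alpha n\le pn$ indices leaves (c).

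Markov's inequality gives $\frac1n\sum_{i\le n}\epsilon_i^2=O(\sigma^2)$ and $|\frac1n\sum_{i\le n}\epsilon_i|=O(\sigma/\sqrt n)$. By Cauchy--Schwarz, removing $\alpha n$ terms changes the latter average by $O(\sigma\sqrt\alpha)$. This proves (d).

For (e), write $\psi_\ell(x)=\int_0^\ell\xi_t(x)\,dt$, where $\xi_t(x)=\operatorname{sign}(x)\mathbf 1\{|x|>t\}$. Put
\[
V(t)=\Big\|\frac1n\sum_{i\in G_0}\big(\xi_t(\epsilon_i)-\E\xi_t(\epsilon)\big)(U_i,1)\Big\|.
\]
The noise is independent of the covariates, and so of $G_0$. A variance computation gives $\E V(t)\le\sqrt{(d+1)/n}\,\min(1,\sigma/t)$. Therefore
\[
\E\int_0^\infty\frac{V(t)}{t+\sigma}\,dt\le2\sqrt{(d+1)/n}.
\]
By Markov's inequality, $\int_0^\ell V(t)\,dt=O(\ell\sqrt\alpha)$ for all $\ell\ge\sigma$ simultaneously. This is (e) for $G_0$. By \eqref{eq:G0} and Cauchy--Schwarz, passing from $G_0$ to $G$ changes the average by $O(\ell\sqrt\alpha)$.
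\end{proof}

\appendix

\section{Proof of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:fast}}

Run Algorithm~\ref{alg:pre} with Algorithm~\ref{alg:fast} at level $\alpha_1=c_1/\sqrt d$. Then run Algorithm~\ref{alg:reg} at level $\alpha_2=\max(2\eta,d/n)$. For small $c$ and large $C$, Lemma~\ref{lem:det} applies at both levels. So Assumption~\ref{as:det} holds at both with probability at least $0.98$.

At level $\alpha_1$,
\[
\beta\alpha_1^{-1/2}\log(2D)=\frac{d^{3/2}\log n\,\log(2D)}{c_1n}\le\frac12,
\]
because $n\ge Cd^{3/2}\log^2(2d)$. By Lemma~\ref{lem:fast}, each round fails with probability at most $10\delta$, including the norm estimates. By Lemma~\ref{lem:pre}, $\Sigma\preceq H\preceq C_1\Sigma$ with probability at least $0.99$.

At level $\alpha_2$ we have $\alpha_2\le c_3$ and $\beta\log n\le n^{-1/6}\log^2n\le c_3$. Lemma~\ref{lem:reg} holds for every admissible $H$, so it does not matter that $H$ was computed from the same data. With probability at least $0.99$ it gives
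\[
\|\hat w-w^*\|_\Sigma\le\|\hat w-w^*\|_H\le C_4\sigma\sqrt{\alpha_2},
\]
which is \eqref{eq:rate}. The total failure probability is less than $0.1$.

By Lemmas~\ref{lem:time} and~\ref{lem:reg}, the time is $\tO(nd+d^{5/2})=\tO(nd)$. The last sentence of the theorem follows from $d^{3/2}\le d/\eta$ and $\|v\|\le\sqrt\kappa\|v\|_\Sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Use Algorithm~\ref{alg:poly} inside Algorithm~\ref{alg:pre}, at the level $\alpha_1$ given in Lemma~\ref{lem:poly}. Since $s\ge1$, we have $\alpha_1\ge c_2d^{-1/3}/\log(2d)$. So $n\ge Cd^{9/4}$ with large $C$ gives $\alpha_1\ge d/n$ and
\[
\beta D=O\Big(\frac{d^{13/6}\sqrt{\log(2d)}\,\log n}n\Big)\le1.
\]
Also $\alpha_1\ge2\eta$ for small $c$. The rest of the preceding proof applies, with Lemma~\ref{lem:poly} in place of Lemmas~\ref{lem:fast} and~\ref{lem:time}. \qed

\paragraph{Remark:} Suppose we only know that $\sigma\in[\sigma_-,\sigma_+]$. The preconditioner and the weights in Algorithm~\ref{alg:reg} do not use $\sigma$. Assumption~\ref{as:det} remains true when $\sigma$ is increased. So we can use Lepski's method. Run the loop with $\sigma_j=2^j\sigma_-$ for $0\le j\le\lceil\log_2(\sigma_+/\sigma_-)\rceil$, obtaining $w_j$. Return the first $w_j$ such that $\|w_j-w_{j'}\|_H\le2C_4\sigma_{j'}\sqrt{\alpha_2}$ for all $j'>j$. The first index with $\sigma_j\ge\sigma$ passes this test, so the error is at most $6C_4\sigma\sqrt{\alpha_2}$.

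\section{Fast Implementation}\label{app:fast}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $r=\lceil\log_2(2q)\rceil$ and start from $a=(1,\dots,1)$. Repeat the following $J'=(2r+1)\lceil\log_2B\rceil$ times. Put $M=\frac1m\sum_ja_jA_j$ and $V=M^rV_0$, where $V_0$ is a fresh standard Gaussian matrix with $O(\log(mJ'/\delta))$ columns. Stop if $V=0$, which almost surely means $M=0$. Otherwise compute
\[
f_j=\tr(V^\top A_jV)/\|V\|_F^2\in[0,B].
\]
Let $\gamma$ be the least element of $\{0,1/B,2/B,4/B,\dots\}$ with $\frac1m\sum_ja_jf_je^{-\gamma f_j}\le4$. Any $\gamma\ge1$ qualifies, so $O(\log B)$ values are tried. Replace $a_j$ by $a_je^{-\gamma f_j}$. The running time is as claimed.

\emph{Removed weight.} Suppose $\gamma>0$, and let $\gamma^-$ be the preceding value in the list. Then
\[
1-e^{-\gamma f_j}\ge\tfrac12\gamma f_je^{-\gamma^-f_j}.
\]
For $\gamma=1/B$ this is the inequality $1-e^{-x}\ge x/2$ on $[0,1]$. Otherwise it follows from $1-e^{-x}\ge xe^{-x/2}$. So the update removes total weight at least $2\gamma m$. From $\cG$ it removes at most $\gamma\sum_{j\in\cG}f_j\le\gamma m$. Thus $\cG$ never loses more weight than its complement, which proves the second conclusion.

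\emph{Progress.} By the Gaussian sketching bound in Appendix~\ref{app:facts}, with probability at least $1-\delta$ we have $f_j\ge\tr(A_jM^{2r})/(4\tr M^{2r})$ for all $j$ in all rounds. The updated matrix $M_+$ then satisfies $\tr(M_+M^{2r})\le16\tr M^{2r}$.

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $M_+$. Since $M_+\preceq M$, Jensen's inequality gives $v_i^\top M^{2r}v_i\ge\lambda_i^{2r}$. Writing $\Phi=(\tr M^{2r+1})^{1/(2r+1)}$ and using H\"older's inequality,
\[
\tr M_+^{2r+1}\le\tr(M_+M^{2r})\le16q^{1/(2r+1)}\Phi^{2r}\le32\Phi^{2r}.
\]
So $\Phi^{2r+1}$ at least halves whenever $\Phi\ge64$. The quantity $\Phi$ never increases, and initially $\Phi\le\tr M\le B$. After $J'$ rounds, $\|M\|\le\Phi\le64$.
\end{proof}

In the rest of this appendix $\alpha=c_1/\sqrt d$. Hence
\[
m=\tO(d^{5/4}),\qquad k=\tO(d^{3/4}),\qquad\alpha m=\tO(d^{3/4}).
\]
Let $\mathbf Z$ be the $m\times d$ matrix with rows $z_j^\top$. We store it as $\mathbf XL^{-\top}$, where the rows of $\mathbf X$ are the corresponding original covariates or zeros. A \emph{thin product} multiplies $\mathbf Z$ or $\mathbf Z^\top$ by a matrix with $\tO(d^{3/4})$ columns. It splits into $\tO(d^{1/4})$ products of a $d\times d$ matrix by a $d\times\lceil d^{3/4}\rceil$ matrix. By Appendix~\ref{app:facts}, a thin product takes time $\tO(d^{5/2})$.

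\begin{lemma}\label{lem:sketch}
Suppose \eqref{eq:s1} and \eqref{eq:s2} hold. In time $\tO(d^{5/2})$ one can compute numbers $\hat h_{ij}$ which, with probability at least $1-\delta$, satisfy $|\hat h_{ij}-h_{ij}|\le\theta/4$ for all $i,j\in[m]$.
\end{lemma}

\begin{proof}
Give each $j\in[m]$ an independent uniform sign $\xi_j$ and an independent uniform bucket $\pi(j)\in[k']$, where $k'=\lceil C\alpha m\rceil$. Let $y_b=\sum_{j:\pi(j)=b}\xi_jz_j$. Two thin products compute all the numbers $\ip{z_i}{y_b}$. Estimate $\ip{z_i}{z_j}$ by $\xi_j\ip{z_i}{y_{\pi(j)}}$.

The bucket of $j$ contains another index of $\cB$ with probability at most $2\alpha m/k'$. The contribution of the other indices of $\cG$ has mean zero. By \eqref{eq:s2}, its variance is at most $(C_0+1)Dm/k'$. Since $\theta^{-2}=\alpha$, its absolute value exceeds $\theta\sqrt D/4$ with probability at most $16(C_0+1)\alpha m/k'$.

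For large $C$, each estimate is therefore within $\theta\sqrt D/4$ of its target with probability at least $3/4$. Take the median of $O(\log(m/\delta))$ independent repetitions, and let $\hat h_{ij}$ be its absolute value divided by $\sqrt D$. A union bound gives the accuracy. Computing all the medians takes time $\tO(m^2)=\tO(d^{5/2})$.
\end{proof}

\begin{lemma}\label{lem:time}
A round of Algorithm~\ref{alg:pre} that uses Algorithm~\ref{alg:fast} takes time $\tO(nd+d^{5/2})$. Its norm estimates are correct with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Computing $L$ and $L^{-1}$ takes time $O(d^{5/2})$. For the norm estimates, multiply $L^{-1}$ on the left by a Gaussian matrix with $O(\log(n/\delta))$ rows, and apply the result to every $X_i$. This takes time $\tO(nd+d^2)$ and has the stated success probability.

The exact values $h_{ij}$ for $i\in P$ take two thin products. Lemma~\ref{lem:sketch} provides the numbers $g_{ij}$.

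The matrices $A_j$ have dimension $kd+m$, and their traces are polynomial in $d$ and $m$. A vector in this space consists of a $d\times k$ matrix $V$ and $m$ scalars. To apply $\sum_ja_jA_j$, compute $\mathbf ZV$, multiply its $(j,i)$ entry by $a_j\min(h_{ij},\theta)$, and apply $\mathbf Z^\top$. The scalar blocks cost $O(m^2)$. All $m$ quadratic forms are obtained from $\mathbf ZV$ in additional time $O(mk+m^2)$. So Lemma~\ref{lem:filter} applies with $T=\tO(d^{5/2})$.

Finally, $L\hat SL^\top$ is a weighted sum of $\tO(d)$ outer products of original covariates. Square matrix multiplication computes it in time $\tO(d^{5/2})$.
\end{proof}

\section{Linear Algebra and Probability Results}\label{app:facts}

We use the following standard facts.

\paragraph{Matrix Bernstein inequality \cite{Tropp}.} Let $W_1,\dots,W_m\in\R^d$ be i.i.d., with $\|W_i\|^2\le D$ and $\|\E W_iW_i^\top\|\le b$. If $m\ge CD(b+\zeta)\zeta^{-2}\log(2d/\delta)$, then $\|\frac1m\sum_iW_iW_i^\top-\E W_1W_1^\top\|\le\zeta$ with probability at least $1-\delta$.

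\paragraph{VC inequality \cite{Ver}.} The sets $\{x\in\R^d:\ip xv^2\ge t\}$ form a class of VC dimension $O(d)$. With probability at least $1-\delta$, their empirical frequencies on $m$ i.i.d.\ points are all within $C\sqrt{(d+\log(1/\delta))/m}$ of their probabilities.

\paragraph{Gaussian sketching.} Let $A$ be a fixed matrix, and let $V_0$ be a standard Gaussian matrix with $k\ge C\log(2/\delta)$ columns. With probability at least $1-\delta$, $\|AV_0\|_F^2/k$ is within a factor $2$ of $\|A\|_F^2$. This is Bernstein's inequality for a weighted sum of independent $\chi^2$ variables \cite{Ver}.

\paragraph{Matrix multiplication.} Let $\omega(x)$ be the exponent of multiplying a $d\times d$ matrix by a $d\times d^x$ matrix. Then $\omega(1)<2.376$ \cite{CW} and $\omega(0.294)=2$ \cite{Cop}. Interpolating between these two bounds \cite{HP} gives
\[
\omega(3/4)\le2+0.376\cdot\frac{0.75-0.294}{1-0.294}<\frac94.
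\]
The Cholesky factor of a positive definite matrix, and its inverse, can be computed in $O(d^{2.376})$ operations by the usual block recursion.

\end{document}
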